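\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\SNR}{{\sf SNR}}
\newcommand{\nr}{{n_{\rm r}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hh}{\hat{\mathbb{H}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sW}{\mathsf{W}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Mismatch Pre-Log Region of Nearest Neighbour Decoding in Bandlimited Fading with $K$ Single-Antenna Users and at Least $K$ Receive Antennas}
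\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bandlimited Rayleigh fading multiple-access channel whose receiver treats a pilot-based channel estimate as exact and decodes to the nearest neighbour, and we ask what the best codebooks can achieve. The receiver has at least as many antennas as the $K$ users together. Suppose that pilots are sent at or above the Nyquist rate and that the variance of the estimation error vanishes as $\SNR^{-\alpha+o(1)}$, $0\le\alpha\le1$. For single-antenna users we determine the pre-log region exactly. For multiple-antenna users we determine it up to a term proportional to the Doppler bandwidth. In slow fading, a single user keeps nearly its full pre-log however slowly the error vanishes, whereas joint transmission by single-antenna users beats time division only if $\alpha$ exceeds a threshold close to $1/K$. We also show that, with periodic pilots below the Nyquist rate, no codebooks allow two users to beat coherent time division. The converses rest on averaging the decoding metric over coupled copies of the channel.
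\end{abstract}

\section{Introduction and Channel Model}
\label{sec:intro}

Many receivers estimate the fading from pilots and then look for the codeword nearest to the channel output, as though the estimate were exact. Asyhari, Koch and Guill\'en i F\`abregas \cite{AKG,AKGlong} computed the pre-log region of this receiver on a two-user multiple-access channel (MAC) and compared it with that of time-division multiple access (TDMA). Their codebooks are i.i.d.\ Gaussian, and their estimation error has a variance of order $1/\SNR$. Gaussian codebooks need this accuracy to keep their full pre-log \cite{LS}.

An analysis of one code ensemble cannot tell which limitations belong to the receiver and which to the codebooks. If the codebooks may be chosen freely, how accurate must the estimate be? When does joint transmission beat TDMA? Can one gain by sending fewer pilots, the one route to improvement left open by \cite[Remark~1]{AKG}? These are questions about mismatch capacity, for which few converse techniques are available \cite{mono}.

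We answer them for $K$ single-antenna users and at least $K$ receive antennas. Let the fading have bandwidth $\lambda_D$, let the pilots satisfy the Nyquist condition and leave a fraction $\delta$ of the time for data, and let the error variance vanish as $\SNR^{-\alpha+o(1)}$, $0\le\alpha\le1$. We find the whole pre-log region. In particular, the largest sum pre-log over all codebooks is
\begin{equation}
\max\bigl\{K\alpha\delta,\ \alpha\delta+(1-\alpha)(\delta-4\lambda_D)^+\bigr\}.
\label{eq:sum}
\end{equation}
Thus a user on its own can code around most of the estimation error, but several users cannot do so at the same time. We also give bounds for multiple-antenna users and for sub-Nyquist pilots.

The model is as follows. User $s\in\{1,\dots,K\}$ has $m_s$ antennas, and the receiver has $\nr$ antennas. Throughout the paper,
\[
\nr\ge m\triangleq m_1+\dots+m_K .
\]
With $\sigma^2=1/\SNR$, the output at time $k$ is
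\begin{equation}
Y_k=\sum_{s=1}^K\HH_{s,k}x_{s,k}+\sigma Z_k=\HH_kx_k+\sigma Z_k .
\label{eq:channel}
\end{equation}
The $Z_k$ are i.i.d.\ $\mathcal{CN}(0,\sI)$. The entries of $\HH_k$ are stationary, circularly-symmetric, unit-variance Gaussian processes, independent of each other, of the noise and of the messages. Their common spectral density $f_H$ vanishes outside $[-\lambda_D,\lambda_D]$, where $0<\lambda_D<1/2$. We assume that $f_H$ is bounded away from zero on compact subsets of $(-\lambda_D,\lambda_D)$, which holds for the flat and Clarke spectra.

\section{Transmission Scheme}
\label{sec:scheme}

The pilot pattern and the receiver are those of \cite{AKG}. Time is divided into periods of $L>m$ instants. The first $m$ instants of a period carry pilots, one from each transmit antenna in turn. The pilots are received at signal-to-noise ratio $\rho$; in \cite{AKG}, $\rho=\SNR$. The remaining fraction $\delta=1-m/L$ of the instants carries data. We write $\cD$ for the data instants in $\{0,\dots,n-1\}$, where $n$ is a multiple of $L$.

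The estimate $\Hh_k$ is the conditional mean of $\HH_k$ given all past and future pilot outputs. This is the interpolator of \cite{AKG} with an infinite window. The estimate $\Hh$, the error $\EE=\HH-\Hh$ and the noise on $\cD$ are independent and Gaussian. Their entries are independent processes whose laws do not depend on the receive antenna. If
\begin{equation}
L\le\frac1{2\lambda_D},
\label{eq:nyq}
\end{equation}
then there is no aliasing. The pilot noise can be regarded as the samples of a process with spectral density $L/\rho$ on $|\lambda|\le1/(2L)$, and the estimator is a Wiener filter. The entries of $\Hh$ and $\EE$ are then stationary, with spectral densities
\begin{equation}
\frac{\rho f_H^2}{\rho f_H+L}\qquad\text{and}\qquad\frac{Lf_H}{\rho f_H+L}.
\label{eq:spectra}
\end{equation}
In particular, the error variance is at most $1/\rho$, and it is of that order for large $\rho$.

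User $s$ employs an \emph{arbitrary} codebook of at least $e^{nR_s}$ codewords $x_s=(x_{s,k})_{k\in\cD}$, with average energy at most $m_sn$. The messages are independent and uniform. The decoder selects the tuple of codewords that minimises
\[
D(x)=\sum_{k\in\cD}\|Y_k-\Hh_kx_k\|^2,
\]
and ties count as errors. A rate tuple is achievable if the average error probability can be made to vanish as $n\to\infty$.

Products of sequences are taken instant by instant, and $\langle x,y\rangle=\sum_{k\in\cD}x_k^\dagger y_k$. If $x$ is sent and $x+\Delta$ is a competitor, then
\begin{equation}
D(x+\Delta)-D(x)=\|\Hh\Delta\|^2-2\,\mathrm{Re}\bigl\langle\Delta,\Hh^\dagger(\EE x+\sigma Z)\bigr\rangle .
\label{eq:diff}
\end{equation}

\section{The Mismatch Pre-Log}
\label{sec:prelog}

The \emph{mismatch pre-log region} $\mathcal P$ is the closure of the set of nonnegative $(\Pi_1,\dots,\Pi_K)$ for which there are achievable rate tuples with $\liminf_{\SNR\to\infty}R_s(\SNR)/\log\SNR\ge\Pi_s$ for every $s$. The region is convex, because the metric is additive and concatenated codes are therefore decoded separately.

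For two users, $\rho=\SNR$ and $L$ satisfying \eqref{eq:nyq}, Gaussian codebooks achieve $\Pi_s=\delta m_s$ \cite{AKG}. If \eqref{eq:nyq} fails, their pre-log is zero \cite{AKGlong}. If the error variance is $\SNR^{-\alpha}$, the generalised mutual information of \cite{LS,WSS} keeps the fraction $\alpha$ of its pre-log. Wang and Zhang \cite{WZ} improve the metric while retaining Gaussian codebooks. Pastore, Koch and Fonollosa \cite{PKF} show that many-layer rate splitting mitigates estimation errors, but they bound the mutual information and do not constrain the decoder.

For a fixed metric, multiuser and superposition ensembles can outperform independent codewords \cite{Lap96,SMG,SB}. Upper bounds on the mismatch capacity through auxiliary channels are known for discrete memoryless channels \cite{KG}. For the channel \eqref{eq:channel}, we know of no earlier converse over all codebooks other than those that hold for every decoder.

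To state our result, let $\bm\gamma\in[0,1]^K$ and define $\bm p_0,\dots,\bm p_K\in\mathbb R^K$ by
\begin{equation}
\bm p_0=(\alpha,\dots,\alpha),\qquad
\bm p_s(s')=\begin{cases}\alpha+(1-\alpha)\gamma_s,&s'=s,\\(2\alpha-1)^+,&s'\ne s.\end{cases}
\label{eq:vertices}
\end{equation}
Let $\mathcal R(\bm\gamma)$ be the set of nonnegative vectors that are dominated, coordinate by coordinate, by a convex combination of these points.

\begin{theorem}
\label{th:main}
Consider the MAC \eqref{eq:channel} with $\nr\ge m$ and with $L$ satisfying \eqref{eq:nyq}. Suppose that $\rho\to\infty$ and $\log\rho/\log\SNR\to\alpha\in[0,1]$ as $\SNR\to\infty$. Put
\[
\gamma_s^{\rm in}=\Bigl(1-\frac{4\lambda_Dm_s}{\delta}\Bigr)^+,\qquad
\gamma_s^{\rm out}=\Bigl(1-\frac{4\lambda_D}{\delta}\Bigr)^+ .
\]
Then
\begin{equation}
\mathcal R(\bm\gamma^{\rm in})\subseteq
\Bigl\{\Bigl(\frac{\Pi_1}{\delta m_1},\dots,\frac{\Pi_K}{\delta m_K}\Bigr)\colon\bm\Pi\in\mathcal P\Bigr\}
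\subseteq\mathcal R(\bm\gamma^{\rm out}).
\end{equation}
If every user has one antenna, the three sets are equal.
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:lemmas}--\ref{sec:inner}.
\end{IEEEproof}

In general, the two bounds differ by at most $4\lambda_Dm_s(m_s-1)(1-\alpha)$ in the coordinate $\Pi_s$.

\begin{remark}[One User]
For $K=m_1=1$, the largest pre-log is $\alpha\delta+(1-\alpha)(\delta-4\lambda_D)^+$. An error that vanishes arbitrarily slowly thus suffices for the pre-log $(\delta-4\lambda_D)^+$. The loss $4\lambda_D$ is twice the loss of the peak-limited noncoherent scalar channel under optimal decoding \cite{Lap05}. The reason is that the error enters \eqref{eq:diff} through the product $\Hh^\dagger\EE$, whose bandwidth is twice that of the fading.
\end{remark}

\begin{remark}[Several Users]
A user knows its own codeword, so it can make the fine structure of its codebook nearly orthogonal to the disturbance caused by that codeword. It does not know the other codewords. The points \eqref{eq:vertices} result from treating their disturbance as noise and controlling the powers, as is done for interference channels \cite{TIN}. For single-antenna users, the outer bound shows that no code structure does better.
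\end{remark}

\begin{remark}[Side Information]
The proof also applies with $\delta=1$, when every instant carries data and an estimate with the statistics \eqref{eq:spectra} is supplied as side information, in the manner of \cite{LS,WSS}.
\end{remark}

Our second result concerns pilots below the Nyquist rate.

\begin{theorem}
\label{th:alias}
Consider the MAC \eqref{eq:channel} with $\nr\ge m$, $\rho=\SNR$ and $L>1/(2\lambda_D)$.
\begin{enumerate}
\item Every $\bm\Pi\in\mathcal P$ satisfies $\Pi_s/m_s+\Pi_{s'}/m_{s'}\le\delta$ for all $s\ne s'$.
\item If $f_H$ is bounded and $6\lambda_D<\delta$, then each user can achieve a positive pre-log while the others send no data.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:alias}.
\end{IEEEproof}

We do not determine the exact region for sub-Nyquist pilots or, in general, for multiple-antenna users, and we do not treat $\nr<m$.

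\section{Joint Transmission Compared with TDMA}
\label{sec:tdma}

In the TDMA scheme of \cite{AKG}, only the active user sends pilots. Its best performance over all codebooks follows from Theorem~\ref{th:main} with $K=1$, so both schemes can be compared at their best.

\begin{corollary}
\label{cor:tdma}
Under the assumptions of Theorem~\ref{th:main}, with single-antenna users, the largest sum pre-log is \eqref{eq:sum}. It exceeds that of TDMA with the same $L$, $\rho$ and decoding rule if and only if
\begin{equation}
K\alpha\Bigl(1-\frac KL\Bigr)>\alpha\Bigl(1-\frac1L\Bigr)+(1-\alpha)\Bigl(1-\frac1L-4\lambda_D\Bigr)^+ .
\label{eq:threshold}
\end{equation}
\end{corollary}
\begin{IEEEproof}
The sum is maximised at one of the points \eqref{eq:vertices}. If $\alpha\le1/2$ or $K=1$, this gives \eqref{eq:sum} directly. Otherwise the coordinates of $\bm p_s$ sum to $K\alpha-(1-\alpha)(K-1-\gamma_s)\le K\alpha$, and \eqref{eq:sum} holds again. The second term of \eqref{eq:sum} never exceeds the TDMA sum pre-log, which is the right-hand side of \eqref{eq:threshold}.
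\end{IEEEproof}

\subsection{Pilots at the Nyquist Rate}
If $L=1/(2\lambda_D)>3$, then \eqref{eq:threshold} reads $\alpha(KL-K^2-2)>L-3$. For two users this is exactly $\alpha>1/2$: joint transmission pays off precisely when the error variance decays with a larger exponent than $1/\sqrt{\SNR}$. For fixed $K\ge2$, the threshold tends to $1/K$ as the fading slows down. For eight users and $\lambda_D=0.004$, the largest urban value quoted in \cite{AKG}, it is about $0.13$.

\subsection{Pilots below the Nyquist Rate}
For two users, Theorem~\ref{th:alias} places $\mathcal P$ inside the region $\Pi_1/m_1+\Pi_2/m_2\le1$ of coherent TDMA. It also shows that, in slow fading, the sum pre-log of \cite{AKG} cannot be raised by spacing the pilots further apart.

\begin{corollary}
Let $K\ge2$ users have equally many antennas, let $\nr\ge m$ and $\rho=\SNR$, and suppose that $L^*\triangleq\lfloor1/(2\lambda_D)\rfloor\ge2m$. Then the largest sum pre-log over all pilot periods $L$ and all codebooks is $m(1-m/L^*)$.
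\end{corollary}
\begin{IEEEproof}
For $L\le L^*$, apply Theorem~\ref{th:main} with $\alpha=1$. For $L>L^*$, adding the pairwise bounds of Theorem~\ref{th:alias} gives $\sum_s\Pi_s\le m\delta/2<m(1-m/L^*)$.
\end{IEEEproof}

\section{Proofs}
\label{sec:proofs}

A reliable code is decoded correctly on any fixed number of copies of the channel at once. By adding the resulting inequalities, we shall see that it is also reliable on an auxiliary channel that we can design. We then bound the rates on that channel under optimal decoding.

\subsection{Three Lemmas}
\label{sec:lemmas}

Fix the SNR, a sequence of codes with error probability $P_e\to0$, and a user $s$. A \emph{trial} is a tuple $(\Hh,\EE,Z,(x_{s'})_{s'\ne s})$ with the law prescribed in Section~\ref{sec:scheme}.

\begin{lemma}
\label{lem:avg}
Take $J$ trials, with $J$ not depending on $n$. They may be coupled in any way, but are jointly independent of the message of user $s$. Use the same $x_s$ in all of them, and let $N$ be the average of $\Hh_s^\dagger(\EE x+\sigma Z)$ over the trials. Let $\mathsf A_k$ be Hermitian matrices that dominate the average of $\Hh_{s,k}^\dagger\Hh_{s,k}$. Suppose that $S$ determines $\mathsf A$ and is, jointly with the trials, independent of the message. Then
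\[
nR_s\le I(x_s;\mathsf Ax_s+N\mid S)+o(n).
\]
\end{lemma}
\begin{IEEEproof}
With probability at least $1-JP_e$, decoding is correct in every trial. Averaging \eqref{eq:diff} then gives $2\,\mathrm{Re}\langle\Delta,N\rangle<\langle\Delta,\mathsf A\Delta\rangle$ for the codeword $x_s+\Delta$ of every other message of user $s$. Hence the true message is the unique maximiser of $2\,\mathrm{Re}\langle x',\mathsf Ax_s+N\rangle-\langle x',\mathsf Ax'\rangle$ over the codewords $x'$. Apply Fano's inequality.
\end{IEEEproof}

\begin{lemma}
\label{lem:cmp}
Let $U=P+W$. Suppose that, given $S$, the vector $W$ is independent of $(X,P,V)$ and has independent $\mathcal{CN}(0,v_j)$ components with $v_j>0$. Then
\[
I(X;U\mid S)\le I(X;V\mid S)+2\sum_j\Ex\log\bigl(1+|U_j-V_j|^2/v_j\bigr).
\]
\end{lemma}
\begin{IEEEproof}
By the chain rule it suffices to bound $I(X;U\mid V,S)$, which is at most $h(U-V\mid S)-h(W\mid S)$. Bound the first entropy by the cross-entropy with the product of the densities $v_j/(\pi(v_j+|z|^2)^2)$.
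\end{IEEEproof}

Write $\ell(\sP)=\log\det\sP$. For $\sQ\succeq0$, the increment $\ell(\sP+\sQ)-\ell(\sP)=\ell(\sI+\sQ^{1/2}\sP^{-1}\sQ^{1/2})$ is nonincreasing in $\sP\succ0$. If $\sT=\sP+\sum_j\sQ_j$ with $\sQ_j\succeq0$, telescoping therefore gives
\begin{equation}
\sum_j\bigl[\ell(\sT)-\ell(\sT-\sQ_j)\bigr]\le\ell(\sT)-\ell(\sP)\le\sum_j\bigl[\ell(\sP+\sQ_j)-\ell(\sP)\bigr].
\label{eq:submod}
\end{equation}

Let $b$ be a multiple of $L$, so that $\{0,\dots,b-1\}$ contains $d=\delta b$ data instants. Let $\sM$ be the $d\times d$ diagonal matrix with entries $e^{2\pi\ii k/b}$, where $k$ runs over these instants. For an integer $q\ge0$, define
\[
\cB(\sP)=\sum_{l=-q}^q\sM^l\sP\sM^{-l},\qquad\nu=\min\Bigl\{1,\frac{2q}{d-1}\Bigr\}.
\]

\begin{lemma}
\label{lem:spread}
For all sufficiently large $b$ and every $\sP\succ0$,
\[
\ell(\cB(\sP))\ge\nu\,\ell(\diag\sP)+(1-\nu)\,\ell(\sP).
\]
\end{lemma}
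\begin{IEEEproof}
Put $\varphi(j)=\ell(\sum_{l=0}^{j-1}\sM^l\sP\sM^{-l})$. Since $\sM$ is unitary, $\ell(\cB(\sP))=\varphi(2q+1)$, and $\varphi(j+1)-\varphi(j)$ is the increment caused by adding $\sP$ to $\sum_{l=1}^j\sM^l\sP\sM^{-l}$. So $\varphi$ is nondecreasing and concave on $j\ge1$. It remains to show that $\varphi(d)\ge\ell(\diag\sP)$.

The matrix in $\varphi(d)$ is the Schur product $\sP\circ\mathsf V\mathsf V^\dagger$, where $\mathsf V=(e^{2\pi\ii kl/b})$ with $0\le l<d$. Write $k=Lk_1+k_0$ and $l=(b/L)l_1+l_0$, with $0\le k_0<L$ and $0\le l_0<b/L$. Then
\[
e^{2\pi\ii kl/b}=e^{2\pi\ii k_1l_0L/b}\,e^{2\pi\ii k_0l_0/b}\,e^{2\pi\ii k_0l_1/L}.
\]
This factors $\mathsf V$ into copies of the unnormalised Fourier matrix of order $b/L$, a diagonal unitary matrix, and copies of an invertible Vandermonde matrix of order $\delta L$ that does not depend on $b$. Hence $\mathsf V\mathsf V^\dagger\succeq\sI$ for large $b$. The Schur product theorem now gives $\sP\circ\mathsf V\mathsf V^\dagger\succeq\diag\sP$.
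\end{IEEEproof}

\subsection{Outer Bound: Reduction to a Block Channel}
\label{sec:reduction}

Fix $0<\lambda_0<\lambda_1<\lambda_D$ and $0<\eta<1$. Let $b$ be the smallest multiple of $L$ exceeding $\SNR^\eta$, and put
\[
q=\lfloor2\lambda_0b\rfloor,\qquad\epsilon=\SNR^{-\alpha/2},\qquad\vartheta=\sigma^2/\epsilon^2=\SNR^{-(1-\alpha)}.
\]
We take the SNR large, depending on $\lambda_0,\lambda_1,\eta$. The constants implied by $O(\cdot)$ depend neither on these three parameters nor on the code. Padding the codewords with zeros, we assume that $b$ divides $n$, and we cut time into blocks of length $b$.

\emph{Step 1: Enclosing the codebooks in ellipsoids.}
From each codebook, draw $b^2$ uniformly distributed \emph{samples}, independently of each other and of everything else. Let $\Sigma$ be the collection of all samples.

Within a given block, let $x_s(t)\in\mathbb C^d$ be the sequence that a codeword $x_s$ places on antenna $t$, and put $\sQ(x_s)=\sum_tx_s(t)x_s(t)^\dagger$. Let $\sS_s$ be the sum of $\sQ(\cdot)$ over the samples of user $s$. Define
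\[
\sC_s=\vartheta\sI+\sS_s,\qquad\sC=\vartheta\sI+\sum_s\sS_s,\qquad\sC_{-s}=\sC-\sS_s .
\]
Let $\tilde x_s$ equal the transmitted codeword on this block if $\sQ(x_s)\preceq\sC_s$, and zero otherwise.

The second case has probability at most $2/b$. Indeed, put $\sT=\sC_s+\sQ(x_s)$. The $b^2+1$ numbers $\mathrm{tr}(\sT^{-1}\sQ(\cdot))$ belonging to $x_s$ and to the samples are exchangeable, and their sum is at most $d$. So each has mean at most $1/b$. Moreover, $\mathrm{tr}(\sT^{-1}\sQ(x_s))\le1/2$ implies $\sQ(x_s)\preceq\sT/2$, that is, $\sQ(x_s)\preceq\sC_s$.

Call a block \emph{regular} if $\mathrm{tr}\,\sC\le b^4$. By the energy constraint and Markov's inequality, the expected fraction of irregular blocks is $O(1/b)$.

\emph{Step 2: Choosing the trials.}
Let $\psi$ be a real sequence with sum one whose Fourier transform is smooth and supported in $|\lambda|\le\lambda_1-\lambda_0$. For $i\in\mathbb Z$, let $\phi_i$ be the convolution of $\psi$ with the indicator of the block $\{ib,\dots,(i+1)b-1\}$. Call an instant \emph{interior} if its distance from the ends of its block is at least $\sqrt b$. Since $\psi$ decays faster than any power, we have $\sum_i\phi_i(k)^2\ge1/4$ for every $k$, and
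\begin{equation}
|\phi_i(k)-1|+\sum_{i'\ne i}|\phi_{i'}(k)|\le\sigma\qquad\text{for interior $k$ in block $i$}.
\label{eq:window}
\end{equation}

Fix a user $s$. An \emph{index} is a triple $(r,l,y)$, where $r$ is an antenna of user $s$, $|l|\le q$, and $y$ designates one antenna sequence either of $x_s$ or of a sample of another user. There are $J_0=O(b^3)$ indices. For each of them we construct four trials, using fresh Gaussian variables. In these trials the other users send their $j$th samples if $y$ belongs to a $j$th sample, and their first samples if $y$ belongs to $x_s$.

Let $\zeta_i,\xi_i,\xi_i'$ be i.i.d.\ $\mathcal{CN}(0,1)$. Put $\theta_i=b^{-2}/\bar\zeta_i$ if $|\zeta_i|\ge b^{-2}$, and $\theta_i=0$ otherwise. Define
\begin{align*}
g_k&=e^{-\pi\ii lk/b}\sum_i\zeta_i\phi_i(k),\\
e_k&=e^{\pi\ii lk/b}\sum_i\theta_i\xi_i\phi_i(k),\qquad
e_k'=e^{\pi\ii lk/b}\sum_i\sqrt{1-|\theta_i|^2}\,\xi_i'\phi_i(k).
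\end{align*}
For either sign, the coefficients of the process $e\pm e'$ are i.i.d.\ $\mathcal{CN}(0,1)$ given $\zeta$. So this process is Gaussian and independent of $g$.

For a finitely supported sequence $z$ with Fourier transform $\hat z$, the Cauchy--Schwarz inequality on each block and Parseval's identity give
\[
\Ex\Bigl|\sum_k\bar z_kg_k\Bigr|^2\le b\,\|\psi\|_1^2\int_{-\lambda_1}^{\lambda_1}|\hat z(\lambda)|^2\,d\lambda ,
\]
because $|l|/(2b)\le\lambda_0$. The same bound holds for $e\pm e'$. On $[-\lambda_1,\lambda_1]$, the densities \eqref{eq:spectra} are at least $c$ and $c/\rho$, respectively, for some $c>0$. Also, $\epsilon^2\rho=\SNR^{o(1)}$. Hence the covariance of $g/b$ is dominated by that of an entry of $\Hh$, and the covariance of $\epsilon(e\pm e')/b$ by that of an entry of $\EE$.

Let $\mathsf U_r$ and $\mathsf U_y$ be the $\nr\times m$ matrices whose only nonzero entry is a one in the first row, placed in the column of antenna $r$ of user $s$ and in the column of the antenna of $y$, respectively. By the domination just shown, there are further independent centred Gaussian processes $\Hh'$ and $\EE'$ such that
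\[
\Hh=\frac gb\,\mathsf U_r\pm\Hh',\qquad
\EE=\frac{\epsilon e}b\,\mathsf U_y\pm\Bigl(\frac{\epsilon e'}b\,\mathsf U_y+\EE'\Bigr)
\]
has the correct joint law for each of the four choices of signs. Together with a common noise $Z$, these are the four trials. The average of $\Hh_s^\dagger(\EE x+\sigma Z)$ over them vanishes except in component $r$, where it equals
\begin{equation}
\epsilon b^{-2}\,\bar g_ke_ky_k+\sigma b^{-1}\,\bar g_kZ_k(1).
\label{eq:fouravg}
\end{equation}
If $k$ is interior to block $i$, then by \eqref{eq:window}, on the event $|\zeta_i|\ge b^{-2}$,
\begin{equation}
\bar g_ke_k=b^{-2}\xi_i\,e^{2\pi\ii lk/b}+\text{a term of mean square }O(\sigma^2).
\label{eq:product}
\end{equation}

\emph{Step 3: Comparing with a block channel.}
Apply Lemma~\ref{lem:avg} to all $4J_0$ trials. Take $\mathsf A_k=a_k\sI$, where $a_k$ is the larger of $b$ and the average of $\|\Hh_{s,k}\|_F^2$. Let $S$ consist of $\Sigma$ and of all the variables $\zeta$ and $\Hh'$. With $U_k=x_{s,k}+N_k/a_k$, we obtain $nR_s\le I(x_s;U\mid S)+o(n)$.

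Put $\epsilon_s=\epsilon/(J_0b^5)$. Define $V$ to be zero on irregular blocks. On a regular block $i$, let
\begin{equation}
V(r)=\tilde x_s(r)+\epsilon_s\Bigl(\sum_{l,y}\xi_i^{(r,l,y)}\sM^l\tilde y+\sqrt{(2q+1)\vartheta}\,Z'(r)\Bigr).
\label{eq:block}
\end{equation}
Here $Z'$ is fresh white noise, and $\tilde y$ is the restriction of $y$ to the block, with $x_s$ replaced by $\tilde x_s$. Given $(x_s,\Sigma)$, the bracketed vectors are independent across $i$ and $r$, with law $\mathcal{CN}(0,\cB(\sQ(\tilde x_s)+\sC_{-s}))$.

We apply Lemma~\ref{lem:cmp}, where $W$ is the contribution to $U$ of the second terms in \eqref{eq:fouravg}. Its components have conditional variances
\[
v_{k,r}=\sigma^2(bJ_0a_k)^{-2}\sum_{l,y}|g_k^{(r,l,y)}|^2 .
\]
Since $g_k$ is Gaussian with variance at least $1/4$ and $\Ex a_k=O(b)$, we have $\Ex\log(1+\sigma^2/v_{k,r})=O(\log b)$.

Call an instant $k$ in block $i$ \emph{good} if it is interior, $a_k=b$, the block is regular, $\tilde x_s=x_s$ on the block, and $|\zeta_i|\ge b^{-2}$ for all indices. The expected fraction of instants that are not good is $O(b^{-1/2})$. By \eqref{eq:fouravg}, \eqref{eq:product} and the energy constraint, the following bounds hold on average over $k$ and $r$:
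\[
\Ex\bigl[|U_k(r)-V_k(r)|^2\,1\{k\text{ good}\}\bigr]\le b\sigma^2,\qquad\Ex|U_k(r)-V_k(r)|^2\le b .
\]
Apply Jensen's inequality separately to the good instants and to the others. This bounds the average of $\Ex\log(1+|U_k(r)-V_k(r)|^2/\sigma^2)$ by $\log(1+b)+O(b^{-1/2}\log\SNR)=O(\log b)$. As $1+x/v\le(1+x/\sigma^2)(1+\sigma^2/v)$, Lemma~\ref{lem:cmp} yields
\[
nR_s\le I(x_s;V\mid S)+O(n\log b)=I(x_s;V\mid\Sigma)+O(n\log b).
\]
For a regular block and a fixed value of $\Sigma$, put $I_s=\max_rI(\tilde x_s;V(r))$. For an irregular block, put $I_s=0$. The conditional independence noted after \eqref{eq:block} gives
\begin{equation}
nR_s\le m_s\sum_{\rm blocks}\Ex I_s+O(n\log b).
\label{eq:reduction}
\end{equation}

\subsection{Outer Bound: A Single Block}
\label{sec:oneblock}

Fix $\Sigma$ and a regular block. Write $x_s$ for $\tilde x_s$, $\sQ_s$ for $\sQ(\tilde x_s)$, and $y_s$ for the antenna sequence that attains $I_s$. The $x_s$ are independent, and $\sQ_s\preceq\sC_s\preceq\sC\preceq b^4\sI$. Put
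\[
\sW_s=\cB(\sC_{-s}),\qquad\Lambda=d\log\SNR,\qquad\kappa=\min\Bigl\{1,\frac\alpha{1-\alpha}\Bigr\},
\]
with $\kappa=1$ for $\alpha=1$. The symbol $\lesssim$ denotes an inequality up to an additive term $O(b\log b)$.

\emph{Step 1: Splitting the information.}
Let $\Gamma_s$ be the diagonal matrix obtained by rounding each diagonal entry of $\sQ_s+\vartheta\sI$ up to a power of two. Each entry takes at most $b$ values, so $H(\Gamma_s)\lesssim0$. Put $\sC_s'=(\Gamma_s^{-1}+\sC_s^{-1})^{-1}$. Since $y_s^\dagger\Gamma_s^{-1}y_s\le d$ and $y_s^\dagger\sC_s^{-1}y_s\le1$,
\begin{equation}
y_sy_s^\dagger\preceq(d+1)\sC_s',\qquad\sC_s'\preceq\Gamma_s,\qquad\sC_s'\preceq\sC_s .
\label{eq:Cprime}
\end{equation}
Given the inputs, let $z_s,z_s',G_s,W_s$, $s=1,\dots,K$, be independent circularly-symmetric Gaussian vectors with covariances $\sC_s'$, $\sW_s$, $\cB(\sQ_s)$ and $\sW_s$. Then $I_s=I(x_s;y_s+\epsilon_s(G_s+W_s))$. Give the receiver the side information $T_s=(\Gamma_s,\,y_s-\epsilon_s(z_s+z_s'))$. By the chain rule,
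\begin{equation}
I_s\le I(x_s;T_s)+u_s,\qquad u_s\triangleq I(x_s;z_s+z_s'+G_s+W_s\mid T_s)\ge0 .
\label{eq:split}
\end{equation}

\emph{Step 2: The first term.}
Let $\omega_1,\dots,\omega_d\in[\vartheta b^{-O(1)},1]$ be the eigenvalues of $(\sC_s+\sW_s)^{-1}\sC_s$. By the min-max principle, they dominate those of $(\sC_s'+\sW_s)^{-1}\sC_s'$. Condition on $\Gamma_s$, and use \eqref{eq:Cprime} and the Gaussian maximum-entropy bound. Since $\epsilon_s=\epsilon b^{-O(1)}$, we get
\[
I(x_s;T_s)\lesssim\sum_j\log(1+\SNR^\alpha\omega_j).
\]
By convexity, $(\alpha-t)^+\le\alpha-\kappa t$ for $0\le t\le1-\alpha$. We use this with $t=-\log\omega_j/\log\SNR$, which exceeds $1-\alpha$ by at most $O(\log b/\log\SNR)$. It follows that
\begin{equation}
I(x_s;T_s)\lesssim\alpha\Lambda-\kappa\bigl[\ell(\sC_s+\sW_s)-\ell(\sC_s)\bigr].
\label{eq:first}
\end{equation}

\emph{Step 3: The second terms.}
We bound all the $u_s$ through one common output. Put
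\[
\sO=\Bigl(\sum_s\sC_{-s}^{-1}\Bigr)^{-1},\qquad\sP=\sO+\sum_s\sQ_s,\qquad\sB=\vartheta\sI+\sum_s\cB(\sS_s).
\]
Note that $(\vartheta/K)\sI\preceq\sO\preceq\sC_{-s}$ for every $s$. Let $W_0\sim\mathcal{CN}(0,\cB(\sO))$ be independent of everything else, and define
\[
F=W_0+\sum_s(z_s+G_s).
\]
Given the inputs, $z_s+z_s'+G_s+W_s-F$ is a sum of $2K+1$ independent centred Gaussian vectors. Each of them has covariance at most $\sW_s$, because $\sC_{s'}\preceq\sC_{-s}\preceq\sW_s$ for $s'\ne s$. Lemma~\ref{lem:cmp}, applied after whitening $W_s$, gives $u_s\lesssim I(x_s;F\mid T_s)$.

The pairs $(x_s,T_s)$ are independent. Writing $x$, $T$, $\Gamma$, $z$, $z'$ for the tuples over all users, we therefore have
\begin{equation}
\sum_su_s\lesssim I(x;F\mid T)\le h(F\mid\Gamma)-h(F\mid x,z,z')\le h(F\mid\Gamma)-\Ex\,\ell(\cB(\sP)).
\label{eq:common}
\end{equation}
Given $x$, the vector $F$ is centred with covariance $\sum_s\sC_s'+\cB(\sP)$. This matrix is at most $b^{O(1)}\sB$. Its diagonal is at most $(2q+2)(\sum_s\Gamma_s+\diag\sO)$, which is a function of $\Gamma$ and is itself at most $b^{O(1)}\diag\sP$. Hence
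\[
h(F\mid\Gamma)\lesssim\ell(\sB)\qquad\text{and}\qquad h(F\mid\Gamma)\lesssim\Ex\,\ell(\diag\sP).
\]
Insert these two bounds in \eqref{eq:common} with weights $1-\nu$ and $\nu$. Lemma~\ref{lem:spread} and $\sP\succeq\sO$ give
\begin{equation}
\sum_su_s\lesssim(1-\nu)\bigl[\ell(\sB)-\ell(\sO)\bigr].
\label{eq:second}
\end{equation}

\emph{Step 4: Combining the bounds.}
Put $\sR_s=\cB(\sS_s)-\sS_s\succeq0$, so that $\sB=\sC+\sum_s\sR_s$. Define the nonnegative numbers
\[
w_s=\ell(\sC)-\ell(\sC_{-s}),\qquad w_s'=\ell(\sB)-\ell(\sB-\sR_s),\qquad\tau=\ell(\sB)-\ell(\sC)+\sum_sw_s .
\]
The left inequality of \eqref{eq:submod} gives
\[
\sum_sw_s'\le\ell(\sB)-\ell(\sC),\qquad\sum_sw_s\le\ell(\sC)-\ell(\vartheta\sI),\qquad\sum_{s'\ne s}w_{s'}\le\ell(\sC)-\ell(\sC_s).
\]
Since $\sB\preceq b^{O(1)}\sI$ and $\sC_s+\sW_s\succeq\sB-\sR_s$, these three inequalities imply, in turn,
\begin{equation}
\sum_s(w_s+w_s')\le\tau,\qquad\tau\lesssim(1-\alpha)\Lambda,\qquad\ell(\sC_s+\sW_s)-\ell(\sC_s)\ge\tau-w_s-w_s' .
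\label{eq:three}
\end{equation}
Moreover, $\sO^{-1}\preceq K\bigl[\sC^{-1}+\sum_s(\sC_{-s}^{-1}-\sC^{-1})\bigr]$. The right inequality of \eqref{eq:submod} thus gives $-\ell(\sO)\lesssim-\ell(\sC)+\sum_sw_s$, that is, $\ell(\sB)-\ell(\sO)\lesssim\tau$.

Put $c_s=u_s+\kappa(w_s+w_s')\ge0$. From \eqref{eq:split}, \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:three} we conclude that
\begin{equation}
I_s\lesssim\alpha\Lambda-\kappa\tau+c_s,\qquad\sum_sc_s\lesssim(1-\nu+\kappa)\tau,\qquad0\le\tau\lesssim(1-\alpha)\Lambda .
\label{eq:final}
\end{equation}
Let $\bm e_s$ be the $s$th unit vector and $\bm 1$ the all-one vector. Since $\alpha-\kappa(1-\alpha)=(2\alpha-1)^+$, the points \eqref{eq:vertices} for $\gamma_s=1-\nu$ can be written as
\[
\bm p_s=\bm p_0+(1-\alpha)\bigl[(1-\nu+\kappa)\bm e_s-\kappa\bm 1\bigr].
\]
So \eqref{eq:final} says that $(I_1,\dots,I_K)/\Lambda$ lies within $O(\eta)$ of $\mathcal R((1-\nu)\bm 1)$. This is immediate for $\alpha=1$. For $\alpha<1$, give the total weight $\min\{1,\tau/((1-\alpha)\Lambda)\}$ to $\bm p_1,\dots,\bm p_K$, in proportion to the $c_s$, and the remaining weight to $\bm p_0$.

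By \eqref{eq:reduction} and convexity, the vector with coordinates $R_s/(\delta m_s\log\SNR)$ also lies within $O(\eta)$ of $\mathcal R((1-\nu)\bm 1)$. As $\SNR\to\infty$, we have $\nu\to\min\{1,4\lambda_0/\delta\}$. Letting $\eta\to0$ and $\lambda_0\to\lambda_D$ proves the outer bound.

\subsection{Inner Bound}
\label{sec:inner}

We use superposition codes with many layers, in which each fine layer is orthogonal to the disturbances that the preceding layers can cause. The geometry resembles that of horizontal fractals in the Heisenberg group \cite{BT}. The layers come from the following Gilbert--Varshamov argument.

\begin{lemma}
\label{lem:pack}
There is an absolute constant $c_0>0$ with the following property. For $\theta,\beta\in(0,1)$, every subspace $\mathcal V\subseteq\mathbb C^N$ contains at least $c_0^N\beta^{-2(\dim\mathcal V-\theta N)}$ points $w$ with $\|w\|_\infty\le1$, any two of which differ by more than $\beta$ in at least $\theta N$ coordinates.
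\end{lemma}
\begin{IEEEproof}
Vaaler's theorem \cite{Vaaler} states that the section of the cube $[-\frac12,\frac12]^{2N}$ by a linear subspace has volume at least one within that subspace. Take a maximal subset $\mathcal W$ of the section by $\mathcal V$ that has the stated separation. Every point of the section is then within $\beta$ of some point of $\mathcal W$ in all but fewer than $\theta N$ coordinates.

The unit square is covered by $4/\beta^2$ discs of radius $\beta$. So the section is covered by $|\mathcal W|2^N(4/\beta^2)^{\theta N}$ Euclidean balls of radius $\beta\sqrt N$. With $N'=\dim\mathcal V$, each ball meets $\mathcal V$ in a volume of at most $(\pi\beta^2N)^{N'}/N'!\le\beta^{2N'}e^{\pi N}$. The claim follows.
\end{IEEEproof}

\emph{The codebooks.}
In this subsection, $\epsilon=\rho^{-1/2}$. Let $\mathcal G\subseteq\mathbb C^n$ be spanned by the Fourier vectors $(e^{2\pi\ii lk/n})_k$ with $|l|\le2\lambda_Dn$, so that $\dim\mathcal G\le4\lambda_Dn+1$. Fix $\theta,\beta\in(0,1)$, a constant $\epsilon_*>0$ to be chosen below, and amplitudes $A_s\le1/2$. For user $s$, put
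\[
\sigma_s=\sigma+\epsilon\max_{s'\ne s}A_{s'},\qquad\varrho_j=A_s(\beta/8)^j,
\]
where the maximum is zero if $K=1$. The \emph{layers} of user $s$ are the integers $j\ge0$ with $\varrho_j\ge\sigma_s/\epsilon_*$. A layer is \emph{free} if $\varrho_j\ge\epsilon A_s/\epsilon_*$, and \emph{constrained} otherwise.

The codewords are the leaves of a tree in $\mathbb C^N$, $N=m_s\delta n$, with root zero. A node $x^j$ of depth $j$ has the children $x^j+\varrho_jw$, where $w$ runs over the set given by Lemma~\ref{lem:pack}. In a free layer we take $\mathcal V=\mathbb C^N$. In a constrained layer we take
\[
\mathcal V=\bigl\{w\colon\langle w,Gx^j\rangle=0\text{ for all $m_s\times m_s$ matrix sequences $G$ with entries in $\mathcal G$}\bigr\},
\]
which has codimension at most $m_s^2(4\lambda_Dn+1)$. Every descendant of $x^j$ lies within $2\varrho_j$ of it in the maximum norm. In particular, all symbols have modulus at most one.

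\emph{A typical event.}
Below, $\mu,c,C$ denote positive constants that do not depend on $n$, $\epsilon_*$ or the (sufficiently large) SNR, and $\|\cdot\|_1$ is the sum of the moduli of all entries over $\cD$. The following statements hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] The least eigenvalue of $\Hh_k^\dagger\Hh_k$ is below $\mu$ for at most $\theta|\cD|/2$ instants $k\in\cD$.
\item[(b)] $\|\Hh^\dagger\EE\|_1\le C\epsilon n$ and $\|\Hh^\dagger Z\|_1\le Cn$.
\item[(c)] $\Hh^\dagger\EE$ is within $o(n)$, in $\|\cdot\|_1$, of a matrix sequence with entries in $\mathcal G$.
\end{enumerate}
Statements (a) and (b) follow from the ergodic theorem, where (a) uses $\nr\ge m$.

For (c), the covariance matrix of an entry of $\Hh^\dagger\EE$ is $\nr$ times the Schur product of the covariances of an entry of $\Hh^\dagger$ and an entry of $\EE$. These are dominated by the covariances of a conjugated and an unconjugated fading process. So the product is dominated by the Toeplitz matrix of a spectral density supported in $[-2\lambda_D,2\lambda_D]$. The expected periodogram of a stationary process converges weakly to its spectral measure. Hence the expected energy outside $\mathcal G$ is $o(n)$, and (c) follows from the Markov and Cauchy--Schwarz inequalities.

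\emph{Decoding.}
We show that no error occurs on this event. Suppose that a competitor assigns to user $s$ a leaf $x_s'=x_s+\Delta_s$ other than $x_s$. Let $j$ be the depth of their last common ancestor. Then $\|\Delta_s\|_\infty\le4\varrho_j$, and at least $\theta|\cD|$ instants satisfy $\|\Delta_{s,k}\|\ge\beta\varrho_j-4\varrho_{j+1}=\beta\varrho_j/2$. By (a), $\|\Hh\Delta\|^2$ is at least the sum of $c\varrho_j^2n$ over all such users.

Now consider the terms of the inner product in \eqref{eq:diff} that involve $\Delta_s$. By (b), the noise and the other users contribute at most $C\varrho_j\sigma_sn\le C\epsilon_*\varrho_j^2n$ in modulus. There remains $\langle\Delta_s,Gx_s\rangle$, where $G=\Hh_s^\dagger\EE_s$. If layer $j$ is free, its modulus is at most $C\varrho_j\epsilon A_sn\le C\epsilon_*\varrho_j^2n$.

If layer $j$ is constrained, then so are all later layers. Let $x^i$ and $x'^i$ be the ancestors of the two leaves, and let $\varrho_iw_i$ and $\varrho_iw_i'$ be the increments that follow them. By (c) and the definition of $\mathcal V$,
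\begin{equation}
\langle\Delta_s,Gx_s\rangle=\sum_{i\ge j}\varrho_i\bigl[\langle w_i',G(x_s-x'^i)\rangle-\langle w_i,G(x_s-x^i)\rangle\bigr]+o(n),
\label{eq:self}
\end{equation}
uniformly over the leaves. Both differences have maximum norm at most $4\varrho_j$. So the modulus of \eqref{eq:self} is at most $C\epsilon\varrho_j^2n+o(n)$.

Choose $\epsilon_*$ small compared with $c/C$. Since $\rho\to\infty$, we have $\epsilon\le\epsilon_*$ at large SNR. For large $n$, \eqref{eq:diff} is then positive for every competitor.

\emph{Rates.}
A range of $\varrho_j^2$ that spans a factor $\SNR^{t+o(1)}$ contains $(t+o(1))\log\SNR/(2\log(8/\beta))$ layers. By Lemma~\ref{lem:pack}, as $\theta,\beta\to0$, these layers contribute a pre-log of at least $t\delta m_s$ if they are free. If they are constrained, they contribute at least $t(\delta m_s-4\lambda_Dm_s^2)^+=t\delta m_s\gamma_s^{\rm in}$.

If all amplitudes equal $1/2$, every user has free layers with $t=\alpha$. This achieves $\bm p_0$.

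Next, let $A_s=1/2$ and $A_{s'}=\min\{1,\sigma/\epsilon\}/2$ for $s'\ne s$. Then $\sigma_s\le2\sigma$, so user $s$ has free layers with $t=\alpha$ and constrained layers with $t=1-\alpha$. The layers of every other user are free. They extend from power $\SNR^{-(1-\alpha)+o(1)}$ down to $\SNR^{-\alpha+o(1)}$, so that $t=(2\alpha-1)^+$. This achieves $\bm p_s$. Since $\mathcal P$ is closed and convex, Theorem~\ref{th:main} follows.

\subsection{Proof of Theorem~\ref{th:alias}}
\label{sec:alias}

\emph{Part 1).}
We first show that the variances of the entries of $\EE_k$, $k\in\cD$, are bounded away from zero uniformly in the SNR. At a lag $k_0\not\equiv0\pmod L$ from the pilots of an antenna, the error variance with noiseless pilots is
\[
\inf_\chi\int|e^{2\pi\ii k_0\lambda}-\chi(\lambda)|^2f_H(\lambda)\,d\lambda ,
\]
where $\chi$ runs over the functions of period $1/L$. Pairing $\lambda$ with $\lambda+1/L$ bounds this from below by
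\[
\frac14|1-e^{2\pi\ii k_0/L}|^2\int_{-\lambda_D}^{\lambda_D-1/L}\min\{f_H(\lambda),f_H(\lambda+1/L)\}\,d\lambda>0 .
\]

Label the two users $1$ and $2$, with $m_1\le m_2$. Let $\mathbb F$ and $\mathbb F'$ consist of the first $m_1$ and the first $m_2$ rows of $\EE_2$. Let $\bar\HH_k$ be $\Hh_{1,k}$ with its columns scaled to unit variance, where a column of variance zero is replaced by fresh standard Gaussian entries. Below, the constants in $O(n)$ do not depend on the SNR.

Apply Lemma~\ref{lem:avg} to user 1 with two trials: the true one, and the one in which all entries of $\EE$ outside $\mathbb F$ change sign. Take $\mathsf A=\Hh_1^\dagger\Hh_1$ and $S=\bar\HH$. Then $\mathsf Ax_1+N$ is a function of
\[
U=\bar\HH^\dagger\Hh_1x_1+\mathbb B^\dagger\mathbb Fx_2+\sigma\bar\HH^\dagger Z,
\]
where $\mathbb B_k$ is the top $m_1\times m_1$ block of $\bar\HH_k$. The energy constraint gives $h(U)\le O(n)$. Therefore
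\begin{equation}
nR_1\le h(U)-h(U\mid x_1,\bar\HH,\mathbb F)+o(n)
\le m_1\delta n\log\SNR-I(x_2;U\mid x_1,\bar\HH,\mathbb F)+O(n).
\label{eq:z}
\end{equation}
With $Z'$ denoting fresh white noise, we have
\begin{align*}
I(x_2;U\mid x_1,\bar\HH,\mathbb F)
&\ge I(x_2;\mathbb Fx_2+\sigma Z'\mid\mathbb F)-O(n)\\
&\ge\frac{m_1}{m_2}\,I(x_2;\mathbb F'x_2+\sigma Z'\mid\mathbb F')-O(n)\\
&\ge\frac{m_1}{m_2}\,I(x_2;\Hh_2x_2+\sigma Z\mid\Hh_2)-O(n)\\
&\ge\frac{m_1}{m_2}\,nR_2-O(n).
\end{align*}
The first step is Lemma~\ref{lem:cmp} with $V=(\mathbb B^\dagger)^{-1}(U-\bar\HH^\dagger\Hh_1x_1)$. The third is Lemma~\ref{lem:cmp} with $V=\Hh_2(\mathbb F')^{-1}(\mathbb F'x_2+\sigma Z')$. In both, the inverted square Gaussian matrices have variances bounded away from zero, so their inverses have bounded logarithmic moments.

For the second step, the $m_2$ rows of the output are exchangeable, together with the rows of $\mathbb F'$, and they are conditionally independent given $(x_2,\mathbb F')$. The information is therefore concave in the number of rows. The last step is Lemma~\ref{lem:avg} for user 2 with the two trials $\pm\EE$. Substituting in \eqref{eq:z} proves Part 1).

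\emph{Part 2).}
Send data from one antenna only. The estimate of its fading vanishes at lag $k_0$ only if the fading there is uncorrelated with all pilot samples. With $f_H$ extended by zero, this means that $\sum_jf_H(\lambda+j/L)e^{2\pi\ii jk_0/L}=0$ for almost every $\lambda$. For $|\lambda|<\lambda_D$, the sum is a monomial times a nonzero polynomial of degree at most $2\lambda_DL$ in $e^{2\pi\ii k_0/L}$. Hence the estimate has positive variance on a periodic set $\cD'\subseteq\cD$ of at least $(\delta-2\lambda_D)n$ instants. This variance is nondecreasing in the SNR.

Build the tree of Section~\ref{sec:inner} on $\cD'$, with $A_s=1/2$, $\sigma_s=\sigma$ and all layers constrained. Then $\dim\mathcal V\ge(\delta-6\lambda_D)n-1$. Fix $\theta$ and $\beta$ so that Lemma~\ref{lem:pack} provides at least $e^n$ children per node for large $n$, and keep only $\lceil e^{nR_0}\rceil$ of them, where $0<R_0<1$. Statements (a)--(c) remain valid for the active column on $\cD'$, with $\epsilon=1$. Only the sum in \eqref{eq:self} needs a new bound.

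Fix an integer $j_0\ge1$. By (b), the terms with $i\ge j+j_0$ contribute at most $C8^{-j_0}\varrho_j^2n$. Given $x_s$ and $j$, the sum of the other terms is one of at most $\lceil e^{nR_0}\rceil^{j_0}$ linear forms in $G$, each with coefficients of modulus at most $C\varrho_j^2$. Given $\Hh$, each form is Gaussian with variance at most $C\|f_H\|_\infty\varrho_j^4\sum_k\|\Hh_k\|_F^2$. By the union bound, with probability tending to one, all of them have modulus at most $C\sqrt{j_0R_0}\,\varrho_j^2n$.

Choose $j_0$ large, and then $R_0$ and $\epsilon_*$ small, independently of the SNR. Then \eqref{eq:diff} is positive for every competitor with probability tending to one. The resulting pre-log is $R_0/(2\log(8/\beta))>0$. This proves Theorem~\ref{th:alias}.

\end{document}
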